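# On Algorithms for Optimal Control with a Nonconvex Hamiltonian: A Linear-Quadratic Problem without a Borel Selection of Extremals

Claude

*Autonomous unpublished manuscript*

Without convexity of the Hamiltonian, convergence to a control satisfying Pontryagin's minimum principle cannot be guaranteed, even if an optimal control is known to exist. We construct a linear-quadratic problem with 32 states, a rational polytope in $\mathbf R^{34}$ as control set, and one concave square in the cost. The initial states admitting an optimal control form a non-Borel set, and for rational initial states the existence question is $\Sigma^1_1$-complete. No algorithm with Borel measurable steps, deterministic or random, converges in $L_1$ or weakly to an extremal for all initial states admitting an optimal control. For one rational initial state optimal controls exist, but no extremal is hyperarithmetical.

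*Key words:* optimal control, minimum principle, convergence of algorithms, nonconvex existence theory, analytic sets

*AMS subject classification:* 49J15, 49M05, 49N10, 03E15, 03D35

## 1. Introduction

The algorithm of SAKAWA and SHINDO [18] minimizes the Hamiltonian plus a quadratic penalty for the change of the control; see also BONNANS [4]. FLEMMIG and POPPE [9] asked for a method whose whole sequence of controls converges in norm to a control satisfying the minimum principle. They take the $L_1$-norm as penalty and assume smooth data, the existence of an optimal control, and convexity of the Hamiltonian in the control. Convexity enters only when the limit is identified. That step omits the subgradient of the penalty: for $f=0$, $L=u$, $U=[0,1]$ and a large penalty weight, the iteration never moves. A fixed norm penalty leads instead to a perturbed principle of the type of EKELAND [7]. Recent results give vanishing gradients [20], convergent subsequences [11], or convergence for analytic problems with a convex quadratic control cost [19].

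We ask whether smoothness and the existence of an optimal control suffice for *some* method to converge to an exact extremal. The answer is negative already for linear-quadratic problems, for every penalty and every other construction with Borel measurable steps (Theorem 2).

The reason lies in the existence problem. Optimal controls exist under the usual convexity assumptions [8]. For linear systems, convexity in the control can be dispensed with if the cost is linear in the state [16]; see [6] for variational problems concave in the state. We treat a cost that is convex in the state and concave in one control. Along a fixed segment of initial states, the sets on which an optimal control exists turn out to be exactly the effectively analytic sets, as the control set ranges over rational polytopes (Theorem 1). Hence there is no Borel criterion for existence. For $C^\infty$ data the same obstruction occurs in the scalar problem of the calculus of variations (Theorem 3).

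The closest earlier results known to us concern undecidability. BONDAR and PECHEN [3] encode Diophantine equations in control problems. Systems with piecewise constant derivatives simulate machines [2], and their reachability problems ascend the hyperarithmetical hierarchy [5]. Our results lie beyond that hierarchy and apply also to methods that are not computable. We borrow recurrent computations of nondeterministic machines from [10, 1], the sufficiency argument from MANGASARIAN [13], and the use of a parabola to express a discrete choice by one negative square from [17]. The remaining ingredients are a polyhedral differential inclusion, in which the classical zigzag obstruction to existence enforces recurrence, and a lifting which makes every extremal a solution of this inclusion.

## 2. Problem

Let $T=[0,1]$ and let $U\subset\mathbf R^m$ be compact. The set $U_{ad}$ of measurable maps $u:T\to U$ carries the $L_1$-norm. For the problem

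$$\dot x=f(x,u,t),\quad x(0)=x_0,\qquad J(u)=\int_T L(x,u,t)\,dt\to\min$$

put $H=L+(\lambda,f)$, and define the costate by $\dot\lambda=-H_x$, $\lambda(1)=0$. We call $u\in U_{ad}$ an *extremal* if

$$H(x(t),u(t),\lambda(t),t)=\min_{u'\in U}H(x(t),u',\lambda(t),t)\quad\text{a.e. on }T. \tag{1}$$

Our main problem has the state $x=(y,z)\in\mathbf R^{16}\times\mathbf R^{16}$ and the control $u=(v,w,a,b)\in\mathbf R^{16}\times\mathbf R^{16}\times\mathbf R\times\mathbf R$:

$$\dot y=w,\qquad \dot z=v-y,\qquad J(u)=\int_T\bigl(|z|^2+b-a^2\bigr)\,dt\to\min. \tag{P}$$

Only the convex polytope $U\subset\mathbf R^{34}$ remains to be chosen. We use the initial states

$$x_0(\alpha)=(y_0,0),\qquad y_0=(\xi_0,\xi_0,0,1,0,1),\qquad \xi_0=(1,0,0,0,\alpha,1),\qquad \alpha\in[0,1]. \tag{2}$$

The hypotheses (H1)–(H3) of [9], on differentiability and growth, hold. Their convexity hypothesis (H4) is violated only by the term $-a^2$.

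**Algorithms.** Let $\Omega$ be a standard Borel probability space. An *algorithm* is any sequence of Borel maps $u^k:[0,1]\times\Omega\to U_{ad}$. It *succeeds* at $(\alpha,\omega)$ if, for the initial state $x_0(\alpha)$, at least one of the following holds:

**(S1)** $u^k(\alpha,\omega)$ converges weakly to an extremal.

**(S2)** The $L_1$-closure of $\{u^k(\alpha,\omega):k\ge0\}$ is compact and contains an extremal.

Convergence in $L_1$ to an extremal implies both. The definition allows exact integration, adaptive penalties, random choices, and exact minimization with a Borel choice among minimizers. Since pointwise limits of Borel maps are Borel, each step may itself involve countably many nested limits.

**Analytic sets.** A set $A\subset[0,1]$ is *effectively analytic*, or $\Sigma^1_1$, if there is a decidable predicate $\Pi$ with the following property. A number $\alpha$ belongs to $A$ exactly when there are a binary expansion $\alpha=\sum_{j\ge1}d_j2^{-j}$ and natural numbers $\beta_1,\beta_2,\dots$ such that

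$$\Pi(d_1,\beta_1,\dots,d_k,\beta_k)\quad\text{holds for all }k\ge1. \tag{3}$$

This is the normal form of the usual notion, which is defined in all recursively presented Polish spaces [15, Chapters 3, 4]. Such spaces include $\mathbf N$, and $L_1$ presented by rational step functions. The class $\Sigma^1_1$ contains the arithmetical sets and is closed under finite unions and projections. Complements of $\Sigma^1_1$ sets are called $\Pi^1_1$. A point of $L_1$ is *hyperarithmetical* if the set of indices of the rational balls containing it is both $\Sigma^1_1$ and $\Pi^1_1$.

We use two classical facts.

**(F1)** There is a $\Sigma^1_1$ subset of $[2/3,1]$ which is not Borel. There is also a $\Sigma^1_1$ set $S\subset\{1,2,\dots\}$ which is *complete*, that is, every $\Sigma^1_1$ subset of $\mathbf N$ is computably reducible to it. This set is not $\Pi^1_1$. Both examples are sets of codes of trees having an infinite branch; see [12, 27.1] and [15, Chapter 4].

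**(F2)** If $Q\subset\mathbf N\times L_1$ is $\Pi^1_1$, then so is $\{e:(e,u)\in Q\text{ for some hyperarithmetical }u\}$ (Kleene; see [15, 4D.3]).

## 3. Existence of solutions of a polyhedral differential inclusion

Fix an effectively analytic set $A\subset[0,1]$. In this section $|\cdot|$ is the maximum norm. Given $R\subset\mathbf R^6\times\mathbf R^6$, a *chain* is a finite or infinite sequence $\xi_0,\xi_1,\dots$ which starts at the point $\xi_0$ of (2) and satisfies $(\xi_k,\xi_{k+1})\in R$.

**Lemma 1:** *There are a finite union $R$ of rational polytopes and an integer $V\ge1$ such that, for every $\alpha\in[0,1]$:*

*(i) No chain contains the origin.*

*(ii) There is an infinite chain with $\xi_k\to0$ if and only if $\alpha\in A$.*

*(iii) Every infinite chain satisfies $\sum_k|\xi_{k+1}-\xi_k|\le V$.*

**Proof:** Consider machines with finitely many states, finitely many counters with values in $\{0,1,\dots\}$, and a register $\rho\in[0,1]$. An instruction leads from a state $q$ to a state $q'$ and does one of the following:

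- nothing;
- add $1$ to a counter;
- subtract $1$ from a counter, which must be positive;
- check that a counter is zero;
- read a specified digit $d\in\{0,1\}$, that is, replace $\rho$ by $2\rho-d$, which must lie in $[0,1]$.

Several instructions may be applicable at once, and some instructions are *marked*. The machine starts in state $0$ with zero counters and $\rho=\alpha$. It *accepts* $\alpha$ if some infinite run uses marked instructions infinitely often. An infinite sequence of digits can be read exactly when it is a binary expansion of $\alpha$.

Some such machine accepts precisely $A$. In its $k$-th round it reads $d_k$ and chooses $\beta_k$ by incrementing a counter any number of times. It stores both and decides the predicate in (3), which a counter machine can do [14]. If the predicate is false, it stops. Otherwise it executes a marked instruction and begins the next round. A run which increments forever is not accepting.

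Two counters suffice [14, Chapter 14]. One holds the product of prime powers whose exponents are the original counters, and the other is used for multiplication and division. Each instruction becomes a terminating subroutine, so acceptance is preserved.

Let the states be $0,\dots,\bar q$ with $\bar q\ge1$, and let the counters be $n_1,n_2$. After $k$ instructions, $i$ of them marked, encode the configuration by

$$\xi_k=(\ell,Q,N_1,N_2,P,s)=\bigl(2^{-k},\,2^{-k}q,\,2^{-k}n_1,\,2^{-k}n_2,\,2^{-k}\rho,\,2^{-i}\bigr).$$

As $n_j\le k$, this point lies in $[0,\bar q]^6$. To an instruction from $q$ to $q'$ assign the polytope of all $(\xi,\xi')\in[0,\bar q]^{12}$ with

$$Q=q\ell,\qquad \ell'=\ell/2,\qquad Q'=q'\ell',\qquad N_j'=N_j/2\ \ (j=1,2),\qquad P'=P/2,\qquad s'=s,$$

subject to these changes:

- For a marked instruction use $s'=s/2$.
- For an increment or decrement of $n_j$ use $N_j'=(N_j\pm\ell)/2$.
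- For a zero test add the equation $N_j=0$.
- For reading $d$ use $P'=P-d\ell/2$ and add $P'\le\ell'$.

Let $R$ be the union of these polytopes. By induction on $k$, the chains are exactly the encoded runs. Since $\ell>0$, we have (i).

The first five coordinates of $\xi_k$ lie in $[0,(\bar q+k)2^{-k}]$. The sixth decreases from $1$ and tends to zero exactly when the run is accepting. This proves (ii) and (iii). ∎

Put $C=4V+4$ and write

$$y=(X,Y,p,h,c,\tau)\in\mathbf R^6\times\mathbf R^6\times\mathbf R^4.$$

Let $K\subset\mathbf R^{32}$ consist of the pairs $(y,\dot y)$ which satisfy

$$\begin{gathered}
0\le\tau\le1,\qquad \dot\tau=-1,\qquad |X|,|Y|\le C\tau,\qquad |\dot X|,|\dot Y|,|\dot p|\le C,\\
0\le p\le h\le1,\qquad -C\le\dot h\le0,\qquad 0\le c\le h,\qquad \dot c\in\{-1,1\},
\end{gathered} \tag{4}$$

and at least one of the following conditions:

**(a)** $p=0$ and $\dot X=0$.

**(b)** $p=h$ and $\dot Y=0$.

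**(c)** $\dot X=\dot Y=0$, $\dot p\ge0$ and $(X,Y)\in R$.

**(d)** $\dot X=\dot Y=0$, $\dot p\le0$ and $(Y,X)\in R$.

The set $K$ is a finite union of rational polytopes. Here $X$ and $Y$ are two memories, and $p$ is a switch moving between $0$ and $h$. At each end position only one memory can change. The relation $R$ is checked while the switch moves across.

**Lemma 2:** *Let $\alpha\in[0,1]$, and let $y_0$ be given by (2).*

*(i) There is a Lipschitz function $y$ with $y(0)=y_0$ and $(y,\dot y)\in K$ a.e. on $T$ if and only if $\alpha\in A$.*

*(ii) There always exist a Lipschitz function $\bar y$ with $\bar y(0)=y_0$ and measurable functions $w^\pm$ such that $(\bar y,w^\pm)\in K$ and $\dot{\bar y}=(w^++w^-)/2$ a.e.*

**Proof:** 1. Let $y$ be a solution. Then $\tau=1-t$, and the inequalities in (4) not involving derivatives hold everywhere by continuity.

If $h(t')=0$ for some $t'<1$, then $h=c=0$ on $[t',1]$, which contradicts $|\dot c|=1$. Thus $h>0$ on $[0,1)$.

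Put $t_0=0$. Given $t_k<1$, let $t_{k+1}$ be the first time in $(t_k,1)$ at which $p=h$ if $k$ is even, or $p=0$ if $k$ is odd. Put $t_{k+1}=1$ if there is no such time. Define $\xi_k=X(t_k)$ for even $k$ and $\xi_k=Y(t_k)$ for odd $k$. We show by induction that all $t_k$ are less than $1$ and that the $\xi_k$ form a chain.

Let $k$ be even. On $[t_k,t_{k+1})$ we have $p<h$, so (b) is excluded and $X=\xi_k$. Hence

$$|\xi_k|\le C(1-t_{k+1}). \tag{5}$$

By Lemma 1(i), $\xi_k\ne0$, and so $t_{k+1}<1$. Let $t'$ be the last zero of $p$ before $t_{k+1}$. On $(t',t_{k+1})$ we have $0<p<h$, so $X$ and $Y$ are constant there. Since $p(t_{k+1})>0$, we have $\dot p>0$ on a subset of positive measure. There (c) must hold, which gives $(\xi_k,\xi_{k+1})\in R$.

For odd $k$ we have $p>0$ on $[t_k,t_{k+1})$. Thus $Y=\xi_k$ there, (5) holds again, and $t_{k+1}<1$. After the last time before $t_{k+1}$ at which $p=h$, both memories are constant and $p$ falls to zero. Now (d) gives $(\xi_k,\xi_{k+1})\in R$.

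The function $p/h$ is continuous on $[0,1)$ and takes the values $0$ and $1$ alternately at the $t_k$. Therefore $t_k\to1$. By (5), $\xi_k\to0$, and Lemma 1(ii) yields $\alpha\in A$.

2. Let $\alpha\in A$, and take an infinite chain with $\xi_k\to0$. Put $\xi_{-1}=\xi_0$ and

$$\delta_k=|\xi_{k+1}-\xi_{k-1}|+2^{-k},\qquad \Delta=\sum_{k\ge0}\delta_k\le2V+2.$$

Divide $[0,1)$ into consecutive intervals $I_0,I_1,\dots$ of lengths $\delta_k/\Delta$, and put $\tau=1-t$.

On the first half of $I_k$ let $h$ decrease linearly from $2^{-k}$ to $2^{-k-1}$. For even $k$ keep $p=0$ and $X=\xi_k$, and move $Y$ linearly from $\xi_{k-1}$ to $\xi_{k+1}$. For odd $k$ keep $p=h$ and $Y=\xi_k$, and move $X$ in the same way.

On the second half of $I_k$ keep $X,Y,h$ fixed and move $p$ linearly to the other end of $[0,h]$. On all of $I_k$ let $c$ be a zigzag with slopes $\pm1$ and values in $[0,2^{-k-1}]$, vanishing at both endpoints.

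All speeds are at most $2\Delta\le C$. The variables tend to zero as $t\to1$, so $|X|,|Y|\le C(1-t)$. Thus (4) holds. On $I_k$ we have (a) followed by (c) for even $k$, and (b) followed by (d) for odd $k$. This proves (i).

3. Define $\bar y$ by

$$\tau=1-t,\qquad p=c=0,\qquad h=\max\{1-2t,0\},\qquad X=Y=\min\{1,2-2t\}\,\xi_0.$$

On $(0,1/2)$ its derivative is the mean of two velocities of type (a), with $\dot c=1$ and $\dot c=-1$. On $(1/2,1)$ we have $p=h=0$. There the derivative is the mean of a velocity of type (a) with $\dot Y=-4\xi_0$, $\dot c=1$, and one of type (b) with $\dot X=-4\xi_0$, $\dot c=-1$. Since $|\xi_0|=1$ and $C\ge4$, both satisfy (4). ∎

## 4. Estimation of the cost functional

The next lemma turns a differential inclusion into a control problem all of whose extremals are optimal. Let $U\subset\mathbf R^m$ be compact, let $v,w:\mathbf R^m\to\mathbf R^r$ be linear, and let $\varphi:U\times T\to[0,\infty)$ be continuous. Consider

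$$\dot y=w(u),\quad \dot z=v(u)-y,\quad (y,z)(0)=(y_0,0),\qquad J(u)=\int_T\bigl(|z|^2+\varphi(u,t)\bigr)\,dt, \tag{6}$$

with the Euclidean norm, and put

$$K(t)=\{(v(u),w(u)):u\in U,\ \varphi(u,t)=0\}.$$

**Lemma 3:** *Suppose that $\bar y$ is Lipschitz with $\bar y(0)=y_0$, and that $\dot{\bar y}=(w^++w^-)/2$ for measurable $w^\pm$ with $(\bar y,w^\pm)\in K(t)$ a.e. Then $\inf J=0$, and for $u\in U_{ad}$*

$$u\text{ is optimal}\iff u\text{ is an extremal}\iff J(u)=0.$$

*Such a control exists if and only if the inclusion $(y,\dot y)\in K(t)$, $y(0)=y_0$, has a Lipschitz solution on $T$.*

**Proof:** By Filippov's measurable selection lemma [8], there are $u^\pm\in U_{ad}$ with

$$v(u^\pm)=\bar y,\qquad w(u^\pm)=w^\pm,\qquad \varphi(u^\pm,t)=0.$$

Let $u_j$ equal $u^+$ and $u^-$ alternately on intervals of length $1/j$. Then $v(u_j)=\bar y$, and $w(u_j)$ tends weakly to $\dot{\bar y}$. The states tend uniformly to $(\bar y,0)$, so $J(u_j)\to0$. Thus $\inf J=0$, and optimality means $J(u)=0$.

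The costate $\lambda=(\lambda_1,\lambda_2)$ satisfies

$$\dot\lambda_1=\lambda_2,\qquad \dot\lambda_2=-2z,\qquad \lambda(1)=0.$$

If $J(u)=0$, then $z=0$, $\lambda=0$ and $\varphi(u,t)=0$ a.e. Hence (1) holds.

Conversely, let $u$ be an extremal. Compare $u(t)$ in (1) with $u^+(t)$ and with $u^-(t)$, and take the mean of the two inequalities. This gives

$$\varphi(u,t)+(\lambda_1,w(u)-\dot{\bar y})+(\lambda_2,v(u)-\bar y)\le0.$$

Consequently

$$\begin{aligned}
\frac d{dt}\bigl[(\lambda_1,y-\bar y)+(\lambda_2,z)\bigr]
&=(\lambda_1,w(u)-\dot{\bar y})+(\lambda_2,v(u)-\bar y)-2|z|^2\\
&\le-\varphi(u,t)-2|z|^2.
\end{aligned}$$

The bracket vanishes at $t=0$ and at $t=1$. Integration gives $J(u)=0$.

Finally, $J(u)=0$ holds exactly when $v(u)=y$ and $\varphi(u,t)=0$ a.e. In that case $y$ solves the inclusion. Conversely, Filippov's lemma provides such a control for every solution of the inclusion. ∎

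**Theorem 1:** *Let $A\subset[0,1]$ be effectively analytic. There is a convex polytope $U\subset\mathbf R^{34}$ with rational vertices such that, for every $\alpha\in[0,1]$, problem (P) with initial state $x_0(\alpha)$ has the following properties:*

1. *The infimum of $J$ is $0$, and the extremals are exactly the optimal controls.*
2. *An optimal control exists if and only if $\alpha\in A$.*

*Conversely, for every rational polytope $U$, the set of initial states for which (P) has an optimal control is $\Sigma^1_1$, and so is the corresponding set of parameters $\alpha$.*

**Proof:** Write the set $K$ of Section 3 as a union of rational polytopes $K_1,\dots,K_M$, and put

$$U=\operatorname{conv}\bigcup_{j=1}^M K_j\times\{(j,j^2)\}.$$

Each point of $U$ has the form $(v,w,a,b)=\sum_j\mu_j(\kappa_j,j,j^2)$, where $\kappa_j\in K_j$ and $\mu$ is a probability vector. Then

$$\varphi:=b-a^2=\sum_j\mu_j(j-a)^2\ge0,$$

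with equality exactly when $\mu$ is concentrated at one index. Thus (P) is a problem of the form (6) with $K(t)=K$. Assertions 1 and 2 follow from Lemmas 2 and 3.

For the converse, enumerate the admissible step functions with rational values and breakpoints as $u_1,u_2,\dots$. They are dense in $U_{ad}$. The cost is a computable continuous function of the initial state and of $u\in U_{ad}$. Optimality means that $u\in U_{ad}$ and $J(u)\le J(u_j)$ for all $j$, which is an arithmetical condition. Its projection is $\Sigma^1_1$. ∎

**Remark 1:** Assertions 1 and 2 also hold for two other standard classes.

For box constraints, list the vertices $(v_i,w_i)$, $1\le i\le m$, of all the $K_j$, the $i$-th belonging to $K_{j(i)}$. In (6) take $U=[0,1]^m$ and

$$(v(u),w(u))=\sum_i u_i(v_i,w_i),\qquad \varphi(u)=\Bigl(\sum_i u_i-1\Bigr)^2+\sum_{j(i)\ne j(i')}u_iu_{i'}.$$

The cost is again a quadratic polynomial, and $K(t)=K$.

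Alternatively, take $U=K$ and $\varphi=0$. This gives a convex quadratic cost with a finite union of polytopes as control set, as in mixed-integer control.

## 5. Results on convergence

**Theorem 2:** *There is one convex polytope $U\subset\mathbf R^{34}$ with rational vertices for which problem (P) has the following properties:*

1. *Neither the set of initial states admitting an optimal control nor the set admitting an extremal is Borel.*
2. *For every algorithm in the sense of Section 2 there are uncountably many $\alpha\in[0,1]$ for which an optimal control exists, but the algorithm succeeds with probability zero.*
3. *The set of rational initial states admitting an optimal control is $\Sigma^1_1$-complete.*
4. *For some rational $\alpha$ an optimal control exists, but no extremal is hyperarithmetical. For this $\alpha$, no computable sequence of admissible controls converges to an extremal, in $L_1$ or weakly.*

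**Proof:** Let $A_1\subset[2/3,1]$ and $S$ be the sets in (F1). Apply Theorem 1 to

$$A=A_1\cup\{2^{-e}:e\in S\}.$$

This set is effectively analytic and not Borel. Write $J_\alpha$ for the cost with initial state $x_0(\alpha)$. The function $(\alpha,u)\mapsto J_\alpha(u)$ is continuous on $[0,1]\times U_{ad}$, and its zeros in $u$ are exactly the extremals.

1. The preimage of either set under the affine map $\alpha\mapsto x_0(\alpha)$ is $A$.

2. We first show that the set $G\subset[0,1]\times\Omega$ on which the algorithm succeeds is Borel.

In the weak topology, $U_{ad}$ is compact and metrizable. It has the same Borel sets as in the norm topology, because it is separable and closed norm balls are weakly closed. Hence the set on which $u^k$ converges weakly is Borel, and the limit is a Borel map on this set. Condition (S1) says that $J_\alpha$ vanishes at this limit, so it is a Borel condition.

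Since $U_{ad}$ is complete, the closure in (S2) is compact exactly when

$$\forall i\ \exists j\ \forall k\ \exists l\le j:\quad \|u^k-u^l\|_{L_1}<1/i.$$

A compact closure contains an extremal exactly when $\inf_kJ_\alpha(u^k)=0$. Thus (S2) is a Borel condition too.

By Fubini's theorem, the set

$$B=\{\alpha:\operatorname{Prob}\{\omega:(\alpha,\omega)\in G\}>0\}$$

is Borel. Success implies that an extremal exists, so $B\subset A$. If $A\setminus B$ were countable, then $A$ would be Borel. Hence $A\setminus B$ is uncountable, as asserted.

3. The set is $\Sigma^1_1$ by the last statement of Theorem 1. The computable map $e\mapsto x_0(2^{-e})$ reduces $S$ to it.

4. The set

$$Q=\{(e,u):e\ge1,\ u\in U_{ad},\ J_{2^{-e}}(u)=0\}$$

is arithmetical, and its projection is $S$. Suppose that for every $e\in S$ there were a hyperarithmetical $u$ with $(e,u)\in Q$. Then $S$ would be $\Pi^1_1$ by (F2), contrary to (F1). So for some $e\in S$ there is no such $u$. Take $\alpha=2^{-e}$.

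Finally, let $\hat u$ be the weak limit of a computable sequence in $U_{ad}$. The mean values of $\hat u$ over dyadic intervals are limits of uniformly computable sequences. The step functions formed from these mean values converge to $\hat u$ in $L_1$. Therefore $\hat u$ is arithmetical, hence hyperarithmetical, and it is not an extremal for this $\alpha$. ∎

**Remark 2:** The sign of one term is decisive. If $-a^2$ in (P) is replaced by $+a^2$, then $J$ is convex. The minimizers of $J(u)+k^{-1}\|u\|_{L_2}^2$ then depend continuously on $\alpha$ and converge in norm to the optimal control of least $L_2$-norm. They form an algorithm which succeeds for every $\alpha$.

**Remark 3:** Theorem 2 is a worst-case statement about exact extremals, and the initial states used lie on a segment. Minimizing sequences are easy to construct, as the proof of Lemma 3 shows. The theorem concerns the minimum condition (1). We make no claim about the weaker condition $(H_u,u'-u)\ge0$ for all $u'\in U$, which is equivalent to (1) when $H$ is convex in the control.

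## 6. Results in low dimension

If smooth data depending on a parameter are allowed, much smaller dimensions suffice. Let $\Gamma\subset[0,1]$ be the Cantor set, identified with $\{0,1\}^{\mathbf N}$.

**Theorem 3:** *For every analytic set $A\subset\Gamma$ there is a nonnegative function $W\in C^\infty(\mathbf R^3)$ such that the following holds for all $\alpha\in\Gamma$:*

1. *On the absolutely continuous real functions with $y(0)=0$, the functional*

$$I_\alpha(y)=\int_T\bigl((\dot y^2-1)^2+W(\alpha,t,y)\bigr)\,dt$$

*has infimum $0$. The infimum is attained if and only if $\alpha\in A$.*

2. *Problem (6) with $r=1$, $y_0=0$, $u=(v,w)\in[-1,1]^2$ and $\varphi=(w^2-1)^2+W(\alpha,t,v)$ has an extremal if and only if $\alpha\in A$. Every extremal is optimal.*

*If $A$ is not Borel, then Assertion 2 of Theorem 2, with $\alpha\in\Gamma$, holds for this family with two states and two controls.*

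**Proof:** 1. Put $\Sigma=\{-1,1\}^{\mathbf N}$. The set $A$ is the projection of an intersection $\bigcap_{i\ge1}G_i$ of open subsets of $\Gamma\times\Sigma$ [12, 14.3]. For $(\alpha,\sigma)\in G_i$, let $k_i(\alpha,\sigma)$ be the least $k\ge1$ such that every pair agreeing with $(\alpha,\sigma)$ in the first $k$ digits belongs to $G_i$. Outside $G_i$ put $k_i=\infty$. The function $k_i$ is continuous with values in $\mathbf N\cup\{\infty\}$.

We define paths $y_{\alpha,\sigma}$ starting at $0$. Divide $[0,1/3)$ into consecutive intervals of lengths $4^{-j}$, $j\ge1$, and use the slope $\sigma_j$ on the $j$-th. At $t=1/3$ the path has the height

$$\eta(\sigma)=\sum_j\sigma_j4^{-j}.$$

Divide $[1/3,1)$ into consecutive intervals $T_1,T_2,\dots$ of positive length. For finite $k$ fix a zigzag $\zeta_{i,k}$ on $T_i$ with slopes $\pm1$ and values in $[0,4^{-k}]$, vanishing at both endpoints. Put $\zeta_{i,\infty}=0$ and

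$$y_{\alpha,\sigma}=\eta(\sigma)+\zeta_{i,k_i(\alpha,\sigma)}\ \text{ on }T_i,\qquad y_{\alpha,\sigma}(1)=\eta(\sigma).$$

These paths are $1$-Lipschitz and depend continuously on $(\alpha,\sigma)$.

For fixed $\alpha$ they are pairwise disjoint over $[1/3,1]$. Indeed, if $\sigma$ and $\sigma'$ first differ at the index $j$, then

$$|\eta(\sigma)-\eta(\sigma')|\ge\tfrac43\,4^{-j}.$$

If one of $k_i(\alpha,\sigma)$ and $k_i(\alpha,\sigma')$ is less than $j$, they are equal, and the two zigzags on $T_i$ coincide. Otherwise both zigzags have values in $[0,4^{-j}]$. In neither case can the paths meet.

The set of all points $(\alpha,t,y_{\alpha,\sigma}(t))$ is compact. Choose a nonnegative smooth function $W$ with exactly this zero set. Each path is a uniform limit of paths from $0$ with slopes $\pm1$, so $\inf I_\alpha=0$. If $\alpha\in A$, choose $\sigma$ with $(\alpha,\sigma)\in\bigcap_iG_i$. Then $I_\alpha(y_{\alpha,\sigma})=0$.

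Conversely, let $I_\alpha(y)=0$. The map $(\sigma,t)\mapsto(t,y_{\alpha,\sigma}(t))$ is continuous and injective on the compact set $\Sigma\times[1/3,1]$. It is therefore a homeomorphism onto its image, which contains the graph of $y$ over $[1/3,1]$. Since $\Sigma$ is totally disconnected, $y$ agrees there with a single path $y_{\alpha,\sigma}$. From $|\dot y|=1$ a.e. we obtain $k_i(\alpha,\sigma)<\infty$ for all $i$. Hence $\alpha\in A$.

2. Every path $y_{\alpha,\sigma}$ has values in $[-1,1]$ and slopes in $\{-1,0,1\}$. It can therefore serve as $\bar y$ in Lemma 3. The solutions of the inclusion in that lemma are exactly the zeros of $I_\alpha$, which proves Assertion 2.

The proof of Assertion 2 of Theorem 2 uses only the convexity and compactness of $U$, the continuity of $J_\alpha(u)$, and the description of the extremals as its zeros. It applies here without change. ∎

## REFERENCES

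[1] ALUR, R., and T. A. HENZINGER: *A really temporal logic.* J. ACM **41** (1994), 181–204.

[2] ASARIN, E., O. MALER and A. PNUELI: *Reachability analysis of dynamical systems having piecewise-constant derivatives.* Theoret. Comput. Sci. **138** (1995), 35–65.

[3] BONDAR, D. I., and A. N. PECHEN: *Uncomputability and complexity of quantum control.* arXiv:1907.10082.

[4] BONNANS, J. F.: *On an algorithm for optimal control using Pontryagin's maximum principle.* SIAM J. Control Optim. **24** (1986), 579–588.

[5] BOURNEZ, O.: *Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy.* Theoret. Comput. Sci. **210** (1999), 21–71.

[6] CELLINA, A., and G. COLOMBO: *On a classical problem of the calculus of variations without convexity assumptions.* Ann. Inst. H. Poincaré Anal. Non Linéaire **7** (1990), 97–106.

[7] EKELAND, I.: *On the variational principle.* J. Math. Anal. Appl. **47** (1974), 324–353.

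[8] FILIPPOV, A. F.: *On certain questions in the theory of optimal control.* SIAM J. Control **1** (1962), 76–84.

[9] FLEMMIG, U., and H. POPPE: *On an algorithm for optimal control using an augmented Hamiltonian.*

[10] HAREL, D.: *Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness.* J. ACM **33** (1986), 224–248.

[11] KATZ, R., F. CALÀ CAMPANA and G. GIORDANO: *Sakawa-Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology.* arXiv:2604.25279.

[12] KECHRIS, A. S.: *Classical Descriptive Set Theory.* New York: Springer 1995.

[13] MANGASARIAN, O. L.: *Sufficient conditions for the optimal control of nonlinear systems.* SIAM J. Control **4** (1966), 139–152.

[14] MINSKY, M. L.: *Computation: Finite and Infinite Machines.* Englewood Cliffs: Prentice-Hall 1967.

[15] MOSCHOVAKIS, Y. N.: *Descriptive Set Theory,* 2nd ed. Providence: Amer. Math. Soc. 2009.

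[16] NEUSTADT, L. W.: *The existence of optimal controls in the absence of convexity conditions.* J. Math. Anal. Appl. **7** (1963), 110–117.

[17] PARDALOS, P. M., and S. A. VAVASIS: *Quadratic programming with one negative eigenvalue is NP-hard.* J. Global Optim. **1** (1991), 15–22.

[18] SAKAWA, Y., and Y. SHINDO: *On global convergence of an algorithm for optimal control.* IEEE Trans. Automat. Control **25** (1980), 1149–1153.

[19] SCAGLIOTTI, A.: *A gradient flow equation for optimal control problems with end-point cost.* arXiv:2107.00556.

[20] SETHI, D., and D. ŠIŠKA: *The modified MSA, a gradient flow and convergence.* arXiv:2212.05784.
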